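# Density tracking for multi-agent systems on a ring via two interaction gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm can be steered by changing how its agents interact, without applying external forces. Zkhary and Boldini recently developed this idea on a ring, using $2N+1$ kernel coefficients to control a linearization truncated at order $N$. How many tunable parameters does the full nonlinear mean-field equation require? For tracking arbitrary paths of densities, we show that the answer is two. Suppose that the initial density is square integrable, has no rotation or reflection symmetry, and has a nonzero first or second Fourier mode. Then open-loop gains on $\sin x$ and $\sin 2x$, unrestricted in sign and size, can make the density follow any continuous path starting there, within any positive $L^2$ tolerance. This holds in the presence of any fixed smooth background interaction. Without a background, the symmetry and mode conditions are also necessary. No smooth kernel with a single gain has this tracking property. We also prove that the truncated linearization at a nonuniform band-limited density is controllable for almost every equilibrium kernel exactly when the frequencies of that density have greatest common divisor one.

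## I. Introduction

Large populations of robots, animals, and oscillators organize themselves through pairwise interactions. When the agents are numerous and identical, their state is conveniently described by a density that obeys a nonlocal continuity equation. Most density controllers add an external velocity to this equation. An alternative is to leave the agents unforced and vary the interaction law that they share.

Zkhary and Boldini [1] formulated this alternative for agents on a ring. They ask for a time-varying kernel that drives the density to a nearby target in $L^2$. After truncating at Fourier order $N$ and linearizing, they take $2N+1$ kernel coefficients as inputs. They prove controllability when the target contains every mode below $N$, the equilibrium kernel contains only mode $N$, and a skew Schur polynomial does not vanish. Their computations suggest that controllability is lost once the target contains fewer than about half of the modes. These findings leave open what the untruncated nonlinear equation can do, and whether finer targets require more inputs.

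Two lines of work bear on this question. The first concerns phase oscillators. Coupling functions have been designed to produce cluster patterns [2], and the Kuramoto coupling strength has served as an input in optimal control [3]. A single harmonic is very rigid: $n$ identical, noiseless, sinusoidally coupled oscillators retain $n-3$ constants of motion, however their common coupling varies in time [4].

The second line is geometric control. Finitely many *external* vector fields can approximate general flows, including on tori [5], and Transformers with perceptron layers can approximately match measures [6]. In both settings the controller has a spatial reference frame, which a convolution kernel lacks. Closest to our problem, Agrachev and Letrouit [7] proved that a generic pair of permutation-equivariant vector fields controls finitely many particles. They raised the cases of pairwise interactions and of infinite-dimensional state spaces as further problems. Lie brackets of nonlocal fields were developed in [8], [9], and [8] uses them for local control of finitely many observables. To our knowledge, global control of the whole density in the noiseless equation has not been obtained with finitely many fixed convolution kernels.

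Here, we show that the kernels $\sin x$ and $\sin 2x$ suffice. Both are odd, so the interactions remain reciprocal. The difficulty is that the swarm itself sets the phases of the two available velocity fields. We first show that their brackets typically miss only finitely many directions. One calculation at a two-cluster configuration then recovers all the directions that reciprocity allows. Finally, we show that the set on which this rank drops can be both left and crossed.

Our contributions are the following.

1. We prove that two unconstrained gains track every continuous path in $L^2$, from every initial density that has no symmetry and has a nonzero first or second mode. Without a background interaction, no other initial density has this property (Theorem 1).
2. We prove the matching lower bound: one gain never suffices for tracking, whatever smooth kernels are chosen (Theorem 2).
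3. For all sufficiently large finite populations without background interaction, we obtain exact controllability among configurations with the same order and mean, outside a set of codimension at least two (Theorem 3).
4. We determine when the linearization in [1] is controllable for almost every equilibrium kernel. The Schur condition is unnecessary, and the exact rank has no transition at one half (Theorem 4).

Section II sets up the model and the tracking problem. Section III proves the upper and lower bounds. Section IV treats convergence to a target, finite populations, and the linearized model. Section V discusses limitations.

## II. Mathematical Framework and Problem Formulation

### A. Microscopic and mean-field models

Let $n$ agents move on $\mathbb S^1=\mathbb R/2\pi\mathbb Z$ according to

$$\dot x_i=\frac1n\sum_{j=1}^nK(x_i-x_j,t),\tag{1}$$

where $K$ is smooth and periodic in space. The corresponding mean-field equation is

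$$\partial_t\rho+\partial_x\big[\rho\,(K*\rho)\big]=0,\qquad \rho(0)=\rho_0.\tag{2}$$

Our state space is the convex set $\mathcal D$ of probability densities in $L^2(\mathbb S^1)$, with the $L^2$ norm $\|\cdot\|$. These densities may vanish or be unbounded. Topological notions are relative to $\mathcal D$.

The solution of (2) is the push-forward $\rho(t)=\varphi_{t\#}\rho_0$, where

$$\dot\varphi_t(x)=\int K\big(\varphi_t(x)-\varphi_t(y),t\big)\rho_0(y)\,dy,\qquad\varphi_0=\mathrm{id}.\tag{3}$$

We regard (3) as an ODE on the affine Banach space $E=\mathrm{id}+C^1(\mathbb S^1)$; a similar lift is used in [8]. For a fixed smooth kernel, its right-hand side is smooth, with derivatives bounded on bounded sets. Since $\dot\varphi$ and $\dot\varphi'/\varphi'$ are bounded, solutions are global and are diffeomorphisms.

The map $(\varphi,\rho)\mapsto\varphi_\#\rho=(\rho/\varphi')\circ\varphi^{-1}$ is jointly continuous into $L^2$. Indeed, it is continuous in $\varphi$ when $\rho$ is continuous, and its operator norm in $\rho$ is at most $(\min\varphi')^{-1/2}$. Consequently, solutions depend continuously on $\rho_0\in\mathcal D$, uniformly on bounded time intervals. A time-independent kernel generates a flow of homeomorphisms of $\mathcal D$.

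### B. Problem formulation

Fix smooth kernels $K^{\rm b},K_1,\dots,K_J$ and let

$$K(x,t)=K^{\rm b}(x)+\sum_{j=1}^Ju_j(t)K_j(x),\tag{4}$$

with real, locally integrable gains $u_j$. The background $K^{\rm b}$ is not tunable.

We say that (4) *tracks from* $\rho_0$ if the following holds. For every continuous path $\gamma:[0,\infty)\to\mathcal D$ with $\gamma(0)=\rho_0$, and every continuous tolerance $\varepsilon:[0,\infty)\to(0,\infty)$, some gains achieve

$$\|\rho(t)-\gamma(t)\|<\varepsilon(t)\qquad\text{for all }t\ge0.\tag{5}$$

This is stronger than the convergence requested in [1]. We seek the least $J$ for which it is possible. Our candidate is

$$K(x,t)=K^{\rm b}(x)+u_1(t)\sin x+u_2(t)\sin2x.\tag{6}$$

A *two-gain trajectory* is a solution for (6) on a bounded interval, with $K^{\rm b}=0$ and piecewise constant gains. For an open set $U\subset\mathcal D$, let $\mathcal O_U(\rho)$ be the set of endpoints of two-gain trajectories that start at $\rho$ and stay in $U$.

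### C. Fourier representation

For a probability measure $\mu$, define

$$z_k(\mu)=\int e^{ikx}\,d\mu,\qquad\Delta(\mu)=\operatorname{Im}\big(z_2\bar z_1^{\,2}\big).$$

A density is *admissible* if $(z_1,z_2)\ne(0,0)$ and no reflection or nontrivial rotation preserves it. A rotation symmetry forces $z_1=0$, and a reflection symmetry forces $\Delta=0$. Thus every density in the open dense set $\{\Delta\ne0\}$ is admissible.

Let $\mathcal R$ be the ring of complex polynomials in the variables $z_k$, $k\in\mathbb Z\setminus\{0\}$, and put $z_0=1$. A *polynomial field* of degree at most $d$ is a real-valued expression

$$V[\mu](x)=\sum_{|k|\le d}c_k(\mu)e^{ikx},\qquad c_k\in\mathcal R.$$

When $\mu$ moves with velocity $V[\mu]$, a polynomial $g\in\mathcal R$ changes at the rate

$$(\partial_Vg)(\mu)=\int V[\mu]\,\phi_{g,\mu}\,d\mu,\qquad \phi_{g,\mu}(x)=\sum_kik\,\frac{\partial g}{\partial z_k}(\mu)\,e^{ikx}.\tag{7}$$

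This defines a derivation of $\mathcal R$. For $j=1,2$, the kernel $\sin jx$ gives

$$V_j=\frac{z_{-j}e^{ijx}-z_je^{-ijx}}{2i},\qquad \partial_{V_j}z_m=\frac m2\big(z_{-j}z_{m+j}-z_jz_{m-j}\big).\tag{8}$$

### D. Lie brackets

For fixed $\mu$, a polynomial field lifts to the smooth, complete vector field $\hat V(\varphi)=V[\varphi_\#\mu]\circ\varphi$ on $E$. By the chain rule, $D\hat W\,\hat V-D\hat V\,\hat W$ is the lift of

$$[V,W]=\{V,W\}+\partial_VW-\partial_WV,\qquad\{v,w\}=vw'-wv',\tag{9}$$

where $\partial_V$ acts on coefficients. This is the bracket of [8], [9], and it satisfies $\partial_{[V,W]}=[\partial_V,\partial_W]$.

Let $\mathcal L$ be the real Lie algebra generated by $V_1,V_2$, and let $\mathcal L[\mu]=\{V[\mu]:V\in\mathcal L\}$. Write $\mathcal T$ for the real trigonometric polynomials, $\mathcal T_d$ for those of degree at most $d$, and $\mathcal T_{\mathbb C}$ for the complex ones.

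Because the two kernels are odd, $\hat V_1$ and $\hat V_2$ take values in the closed hyperplane of functions with zero $\mu$-mean. So do their brackets. Therefore,

$$\mathcal L[\mu]\subset\mathcal H[\mu]:=\Big\{v\in\mathcal T:\int v\,d\mu=0\Big\}.\tag{10}$$

## III. Controllability Analysis

### A. Velocities generated by two gains

We first show that equality holds in (10) outside the zero set of one polynomial. Leading coefficients take care of the high frequencies.

**Lemma 1.** *For every $k\ge5$, there are $P_k,Q_k\in\mathcal L$ of degree $k$ whose values form a basis of $\mathcal T_k/\mathcal T_{k-1}$ whenever $\Delta(\mu)\ne0$. For such $\mu$, the space $\mathcal L[\mu]$ has finite codimension in $\mathcal T$.*

*Proof.* Suppose that $W$ has degree $k\ge1$, with coefficient $c$ at $e^{ikx}$. By (9), $[V_j,W]$ has degree at most $k+j$, with coefficient $\frac12(k-j)z_{-j}c$ at $e^{i(k+j)x}$. Set

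$$P_k=\operatorname{ad}_{V_1}^{k-2}V_2,\qquad Q_k=\operatorname{ad}_{V_1}^{k-5}[V_2,[V_1,V_2]].$$

Their leading coefficients are nonzero real multiples of $iz_{-1}^{k-2}z_{-2}$ and $iz_{-1}^{k-4}z_{-2}^2$. When $\Delta\neq0$, these are nonzero and their ratio is not real. In that case $\mathcal T=\mathcal L[\mu]+\mathcal T_4$. ∎

Finitely many missing directions could still conceal a conserved quantity. We exclude this by examining two unequal clusters at a right angle,

$$\mu_*=p\,\delta_0+q\,\delta_{\pi/2},\qquad p=\tfrac23,\quad q=\tfrac13.$$

Here $\Delta(\mu_*)=-2pq(p-q)\ne0$. Step 2 below is a known property of finite-codimension subalgebras of the Witt algebra, due to Petukhov and Sierra [10]. We include a short proof.

**Lemma 2.** $\mathcal L[\mu_*]=\mathcal H[\mu_*]$.

*Proof.* Let $\mathcal I\subset\mathcal T_{\mathbb C}$ consist of the elements vanishing at $0$ and $\pi/2$. Let $\mathfrak h$ be the intersection of $\mathcal I$ with the complex span of $\mathcal L[\mu_*]$.

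If $V[\mu_*]\in\mathcal I$, then (7) gives $(\partial_Vg)(\mu_*)=0$ for all $g$. Hence $\mathfrak h$ is closed under $\{\cdot,\cdot\}$. It has finite codimension by Lemma 1. We show that $\mathfrak h=\mathcal I$.

*Step 1: two elements of $\mathfrak h$.* At $\mu_*$,

$$V_1=p\sin x-q\cos x,\qquad V_2=(p-q)\sin2x.$$

The field $V_2$ fixes both atoms, so $\sin2x\in\mathfrak h$ and $\partial_{V_2}V_1=0$ at $\mu_*$. The field $V_1$ moves the atoms with velocities $-q$ and $p$, which gives $\partial_{V_1}V_2=4pq\cos2x$. Thus the value of $[V_1,V_2]+2V_1$ at $\mu_*$ is

$$Z=-2(p-q)\big(p\sin^3x+q\cos^3x\big)+4pq\cos2x+2(p\sin x-q\cos x).$$

Using $p+q=1$, we find

$$Z(0)=Z(\pi/2)=0,\qquad Z(\pi)=8pq,\qquad Z(-\pi/2)=-8pq.$$

So $Z\in\mathfrak h$. Moreover, the two atoms are the only common zeros of $Z$ and $\sin2x$ in $\mathbb C/2\pi\mathbb Z$.

*Step 2: reduction to Taylor expansions.* The algebra $\mathfrak h$ acts by brackets on the finite-dimensional space $\mathcal T_{\mathbb C}/\mathfrak h$. The kernel of this action has finite codimension, so it contains both $w$ and $e^{ix}w$ for some $w\ne0$. For every $v\in\mathcal T_{\mathbb C}$,

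$$\{w,e^{ix}v\}-\{e^{ix}w,v\}=2ie^{ix}wv$$

then belongs to $\mathfrak h$. Thus $\mathfrak h$ contains a nonzero ideal of the principal ideal domain $\mathcal T_{\mathbb C}$. Let $r\mathcal T_{\mathbb C}$ be the largest ideal that it contains.

For $u\in\mathfrak h$, the identity $\{u,rv\}=ur'v+r\{u,v\}$ shows that $ur'\mathcal T_{\mathbb C}\subset\mathfrak h$. Hence $r$ divides $ur'$, and $u$ vanishes at every complex zero of $r$. By Step 1, these zeros are among the atoms. Therefore, for some $m\ge3$, $\mathfrak h$ contains the space $\mathcal I_m$ of elements vanishing to order greater than $m$ at both atoms.

*Step 3: generation of all Taylor expansions.* Identify $v$ with the vector field $v\partial_x$. Use the coordinate $y=\tan x$ at $0$ and $y=\cot x$ at $\pi/2$. By Hermite interpolation, $\mathcal I/\mathcal I_m$ is the direct sum of two copies of the truncated Lie algebra spanned by $y^l\partial_y$, $1\le l\le m$.

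In these coordinates, $\frac12\sin2x$ is exactly $(y\partial_y,-y\partial_y)$. The expansion of $Z\partial_x$ at the first atom is

$$\big(2p\,y-2q(1+p)\,y^2+p(3q-p)\,y^3+\cdots\big)\partial_y.$$

At the second atom, $p$ and $q$ are exchanged. The two expansions are therefore

$$\Big(\tfrac43y-\tfrac{10}9y^2+\tfrac29y^3+\cdots\Big)\partial_y,\qquad\Big(\tfrac23y-\tfrac{16}9y^2+\tfrac59y^3+\cdots\Big)\partial_y.\tag{11}$$

Bracketing with $\frac12\sin2x$ multiplies $y^l\partial_y$ by $l-1$ in the first copy and by $1-l$ in the second. The invariant subspace $\mathfrak h/\mathcal I_m$ contains every eigencomponent of $Z$. By (11), it contains $y^2\partial_y$ and $y^3\partial_y$ in each copy separately. These generate all higher powers, because the bracket of $y^2\partial_y$ with $y^l\partial_y$ is $(l-2)y^{l+1}\partial_y$.

The component of eigenvalue zero is $(\frac43y\partial_y,\frac23y\partial_y)$, which is independent of $(y\partial_y,-y\partial_y)$. Hence $\mathfrak h=\mathcal I$.

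Finally, $\mathcal H[\mu_*]$ is spanned by $V_1[\mu_*]$ and the real elements of $\mathcal I$. ∎

**Lemma 3.** *There is a nonzero $f\in\mathcal R$ with the following property. For every sufficiently large $d$, there are $2d$ fields in $\mathcal L$ whose values form a basis of $\mathcal H[\mu]\cap\mathcal T_d$ whenever $f(\mu)\ne0$.*

*Proof.* By Lemma 2, choose eight fields in $\mathcal L$ whose values at $\mu_*$ form a basis of $\mathcal H[\mu_*]\cap\mathcal T_4$. Let $d_0\ge4$ bound their degrees as polynomial fields. Adjoin the constant function $1$ and the fields $P_k,Q_k$ for $5\le k\le d_0$. At $\mu_*$, this list is a basis of $\mathcal T_{d_0}$.

Let $f$ be $\Delta$ times the determinant of this list in a fixed basis of $\mathcal T_{d_0}$. Then $f(\mu_*)\ne0$. For $d\ge d_0$ and $f(\mu)\ne0$, Lemma 1 shows that the eight fields and $P_k,Q_k$, $5\le k\le d$, have independent values. By (10), these lie in the $2d$-dimensional space $\mathcal H[\mu]\cap\mathcal T_d$. ∎

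### B. Leaving and crossing the degenerate set

We fix $f$ from now on. The next two lemmas require no formula for it. Both use the fact that differentiation along $V_1$ introduces a new Fourier mode.

**Lemma 4.** *If $\rho_0$ is admissible and $U$ is an open neighborhood of $\rho_0$, then no nonzero element of $\mathcal R$ vanishes on all of $\mathcal O_U(\rho_0)$.*

*Proof.* *Step 1: reaching $z_1\ne0$.* If $z_1(\rho_0)=0$, follow $V_2$ for a short time, during which $z_2\ne0$. If $z_1$ stayed zero, (8) would successively give $z_3=z_5=\dots=0$. Then $\rho_0$ would be $\pi$-periodic, contrary to admissibility.

We can thus reach $z_1\ne0$. Flows of odd kernels are invertible and commute with rotations and reflections, so the density reached is still admissible.

*Step 2: reaching $\Delta\ne0$.* Follow $V_1$ for a short time, during which $z_1\neq0$, and suppose that $\Delta$ stays zero. By (8), $\operatorname{Im}(\dot z_1\bar z_1)=\Delta/2=0$. After a fixed rotation, $z_1$ is therefore real throughout this interval. The equations

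$$\dot z_m=\tfrac m2z_1(z_{m+1}-z_{m-1})$$

show inductively that every $z_m$ is real. The density is then even, a contradiction. Hence we can reach some $\rho_1\in U'=U\cap\{\Delta\ne0\}$.

*Step 3: excluding polynomial constraints.* Let $\mathcal J\subset\mathcal R$ be the ideal of polynomials vanishing on $\mathcal O_{U'}(\rho_1)$. It is stable under complex conjugation. Since trajectories can be continued for a short time in $U'$, it is also stable under $\partial_{V_1}$ and $\partial_{V_2}$, and thus under $\partial_V$ for every $V\in\mathcal L$.

Suppose that $\mathcal J\neq0$, and choose a nonzero $g\in\mathcal J$ of least total degree. It is not constant. Let $m$ be the largest $|k|$ for which $g$ depends on $z_k$. After conjugation, we may assume that it depends on $z_m$. By minimality, $\partial g/\partial z_m$ is nonzero at some $\sigma\in\mathcal O_{U'}(\rho_1)$.

By (8), the polynomial $g_l=\partial_{V_1}^{\,l}g\in\mathcal J$ involves only modes $|k|\le m+l$, and

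$$\frac{\partial g_{l+1}}{\partial z_{m+l+1}}=\frac{m+l}2\,z_{-1}\,\frac{\partial g_l}{\partial z_{m+l}}.$$

Since $z_{-1}(\sigma)\ne0$, the highest frequency of $\phi_{g_l,\sigma}$ is exactly $m+l$. These trigonometric polynomials are therefore linearly independent. So are the functionals

$$v\longmapsto\int v\,\phi_{g_l,\sigma}\,\sigma\,dx\qquad(l\ge0)$$

on $\mathcal T_{\mathbb C}$, because $\int|\phi|^2\sigma>0$ for every nonzero $\phi\in\mathcal T_{\mathbb C}$. By (7), all these functionals annihilate $\mathcal L[\sigma]$. This contradicts Lemma 1. ∎

Let $\Phi_s$ denote the flow of $V_1$ on probability measures.

**Lemma 5.** *There are an integer $M_0$ and a real algebraic set $\Sigma\subset\mathbb C^{M_0}$, of real codimension at least two, with the following property. If $(z_1,\dots,z_{M_0})(\mu)\notin\Sigma$, then $f(\Phi_s\mu)\ne0$ for all sufficiently small $s\ne0$.*

*Proof.* Suppose that an irreducible $g\in\mathcal R$ divides $\partial_{V_1}g$. Let $m$ be the largest $|k|$ occurring in $g$. Comparing coefficients of $z_{m+1}$ and $z_{-m-1}$ shows that $g$ divides both $z_{-1}\,\partial g/\partial z_m$ and $z_1\,\partial g/\partial z_{-m}$. One of these partial derivatives is nonzero, and its degree is lower than that of $g$. Hence $g$ is a constant multiple of $z_1$ or $z_{-1}$.

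Let $F$ be the product of the distinct irreducible factors of $f$ other than $z_{\pm1}$. By the product rule and the preceding paragraph, $F$ and $\partial_{V_1}F$ are coprime. Their common zeros have complex codimension at least two, and thus real codimension at least two in the real form $z_{-k}=\bar z_k$.

Take $M_0$ large enough to include all modes involved, and set

$$\Sigma=\{z_1=0\}\cup\{F=\partial_{V_1}F=0\}.$$

Outside $\Sigma$, both $z_1(\Phi_s\mu)$ and $F(\Phi_s\mu)$ are nonzero for small $s\ne0$. So is $f(\Phi_s\mu)$. ∎

### C. Tracking with two gains

We now turn brackets into trajectories. The next lemma is the classical approximation by rapid switching (see [11], and [9] for nonlocal commutator formulas). We need it in the $C^1$ topology in order to control densities in $L^2$.

**Lemma 6.** *Fix $\rho\in\mathcal D$, fields $W_1,\dots,W_l\in\mathcal L$, and continuous real functions $a_1,\dots,a_l$ on $[0,1]$. The solution of $\dot\varphi=\sum_ia_i(t)\hat W_i(\varphi)$, $\varphi_0=\mathrm{id}$, is a uniform limit in $E$ of two-gain trajectories of (3).*

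*Proof.* Call $W$ *realizable* if every compact integral arc of every real multiple of $\hat W$ is a uniform limit of two-gain trajectories with the same initial point in $E$. By continuous dependence, finite concatenations of such arcs are also limits of this kind. The fields $V_1,V_2$ are realizable.

For polynomial fields $V,W$, Taylor's formula gives, uniformly on bounded subsets of $E$,

$$e^{h\hat W}e^{h\hat V}=e^{h(\hat V+\hat W)}+O(h^2),$$

$$e^{-\sqrt h\hat W}e^{-\sqrt h\hat V}e^{\sqrt h\hat W}e^{\sqrt h\hat V}=e^{h\widehat{[V,W]}}+O(h^{3/2}).$$

Each concatenation on the left stays within $O(\sqrt h)$ of its starting point. Traverse it in time $h$ and repeat it $O(1/h)$ times. By the discrete Grönwall inequality, the resulting curve is within $O(\sqrt h)$ of the flow on the right.

Thus sums and brackets of realizable fields are realizable, and all of $\mathcal L$ is realizable. Approximating the $a_i$ by step functions completes the proof. ∎

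The constraint in (10) places no restriction on paths of positive densities. On a ring, a constant flux can be added without changing the density, and we use this freedom to cancel the mean velocity.

**Lemma 7.** *Let $\rho,\sigma_1\in\mathcal D$, and suppose that $f\ne0$ on the segment $(1-t)\rho+t\sigma_1$, $0\le t\le1$. This segment is a uniform $L^2$ limit of two-gain trajectories starting at $\rho$.*

*Proof.* The hypothesis is open in $\sigma_1$, so we may assume that $\sigma_1$ is smooth and positive.

*Step 1: a smooth reference density.* We claim that there are smooth positive densities $\sigma_0$ for which

$$\|\sigma_0\|_\infty\,\chi\ \text{ is arbitrarily small},\qquad\chi:=\int\frac{(\rho-\sigma_0)^2}{\sigma_0}.\tag{12}$$

For large $R$, put $\tau=\min\{\max\{\rho,R^{-2}\},R\}$. Then

$$R\int\frac{(\rho-\tau)^2}{\tau}\le\frac{2\pi}R+\int_{\{\rho>R\}}\rho^2\longrightarrow0.$$

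Mollifying $\tau$ preserves its bounds and changes the left side arbitrarily little. After doing so, set $a=\int\tau$ and $\sigma_0=\tau/a$. Since $a+1/a\ge2$,

$$\|\sigma_0\|_\infty\chi\le R\Big(\int\frac{\rho^2}\tau-\frac1a\Big)\le R\int\frac{(\rho-\tau)^2}\tau.$$

This proves (12). As $\|\sigma_0\|_\infty\ge1/(2\pi)$, the number $\chi$ is small as well.

*Step 2: transport with zero mean velocity.* Let $\sigma_t=(1-t)\sigma_0+t\sigma_1$, and choose a periodic function $b$ with $b'=\sigma_0-\sigma_1$. For any continuous $c(t)$, the flow $\varphi_t$ of

$$v_t=\frac{b+c(t)}{\sigma_t}$$

carries $\sigma_0$ to $\sigma_t$. Choose

$$c(t)=-\frac{\int\big((b/\sigma_t)\circ\varphi_t\big)\rho}{\int\big((1/\sigma_t)\circ\varphi_t\big)\rho}.$$

This makes $\dot\varphi_t=v_t\circ\varphi_t$ a smooth ODE in $E$. Its solution exists on $[0,1]$ because $|c|\le\|b\|_\infty$. With $\tilde\rho_t=\varphi_{t\#}\rho$, we have $\int v_t\tilde\rho_t=0$.

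The ratio $\tilde\rho_t/\sigma_t$ is constant along characteristics. Hence $\int(\tilde\rho_t-\sigma_t)^2/\sigma_t=\chi$, and

$$\|\tilde\rho_t-\sigma_t\|^2\le\max\{\|\sigma_0\|_\infty,\|\sigma_1\|_\infty\}\,\chi.$$

At $t=0$ this also bounds $\|\rho-\sigma_0\|^2$. By (12), we can fix $\sigma_0$ so that $\tilde\rho_t$ is as close as desired to the original segment. In particular, $f(\tilde\rho_t)\ne0$ on $[0,1]$.

*Step 3: Fourier truncation.* Let $w_t$ be the Fourier truncation of $v_t$ at order $d$, and solve

$$\dot\psi_t=w_t\circ\psi_t-\int(w_t\circ\psi_t)\rho,\qquad\psi_0=\mathrm{id}.$$

As $d\to\infty$, we have $w_t\to v_t$ in $C^2$, uniformly in $t$. Grönwall's inequality gives $\psi_t\to\varphi_t$ uniformly in $E$.

For large $d$, it follows that $f(\psi_{t\#}\rho)\ne0$. The velocity generating $\psi_t$ belongs to $\mathcal H[\psi_{t\#}\rho]\cap\mathcal T_d$. By Lemma 3, it is a combination of fixed fields of $\mathcal L$ with coefficients continuous in $t$. Lemma 6 applies. ∎

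**Lemma 8.** *If $U\subset\mathcal D$ is open and convex and $\rho_0\in U$ is admissible, then $\mathcal O_U(\rho_0)$ is dense in $U$.*

*Proof.* Let $\Gamma$ be the closure of $\mathcal O_U(\rho_0)$ in $U$. By continuous dependence, $\mathcal O_U(\rho)\subset\Gamma$ for every $\rho\in\Gamma$. Lemma 7 then shows that every point of $\Gamma$ with $f\ne0$ is interior to $\Gamma$. Such a point exists by Lemma 4.

Next, let $\rho\in\Gamma$ have moments outside $\Sigma$. For small $s\ne0$, Lemma 5 makes $\Phi_s\rho$ an interior point of $\Gamma$. Flowing a small neighborhood of it back by $\Phi_{-s}$ shows that $\rho$ is interior too.

Let $U_M$ consist of the strictly positive trigonometric polynomials of degree at most $M$ in $U$. In the coordinates $z_1,\dots,z_M$, it is an open convex subset of $\mathbb C^M$. These sets increase with $M$, and their union is dense in $U$.

For $M\ge M_0$, removing the points with moments in $\Sigma$ leaves a dense connected subset of $U_M$, because the removed algebraic set has codimension at least two. The intersection of $\Gamma$ with this subset is open and closed in it, and is nonempty for large $M$. Hence $\Gamma\supset U_M$ for all large $M$, and $\Gamma=U$. ∎

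**Theorem 1.** *Let $K^{\rm b}$ be any smooth kernel. The family (6) tracks from every admissible $\rho_0\in\mathcal D$, using piecewise constant gains with finitely many switches on bounded intervals. If $K^{\rm b}=0$, it tracks from $\rho_0$ if and only if $\rho_0$ is admissible.*

*Proof.* Fix $\gamma$ and $\varepsilon$, and let $\Psi_s$ be the flow of $K^{\rm b}$. For times $0=t_0<t_1<\cdots\to\infty$, write $h_j=t_{j+1}-t_j$. Let $U_j$ be the open ball in $\mathcal D$ with center $\gamma(t_j)$ and radius $\varepsilon(t_j)/4$.

By uniform continuity on bounded intervals, we can choose these times so that $\Psi_{h_j}\gamma(t_j)\in U_{j+1}$ and

$$\varepsilon(t)>\tfrac12\varepsilon(t_j),\qquad\gamma(t)\in U_j,\qquad\Psi_{t-t_j}\gamma(t_j)\in U_j\qquad(t_j\le t\le t_{j+1}).$$

To obtain (5), it suffices to keep $\rho(t)$ in $U_j$ on each such interval.

Suppose that $\rho(t_j)\in U_j$ is admissible, as it is for $j=0$. Consider the densities $\sigma$ satisfying

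$$\Psi_s\sigma\in U_j\quad(0\le s\le h_j),\qquad\Psi_{h_j}\sigma\in U_{j+1}\cap\{\Delta\ne0\}.$$

They form an open set. It is nonempty because $\Psi_{h_j}$ is a homeomorphism and $\{\Delta\ne0\}$ is dense. By Lemma 8, a two-gain trajectory in $U_j$, parametrized by $[0,1]$, joins $\rho(t_j)$ to this set.

Compress its gains into a time interval of length $\tau$, multiplying them by $1/\tau$. In the rescaled time, the background becomes $\tau K^{\rm b}$, so the actual trajectory converges to the chosen one as $\tau\to0$. Set the gains to zero for the remaining time $h_j-\tau$.

For small $\tau$, the solution stays in $U_j$ and ends in $U_{j+1}\cap\{\Delta\ne0\}$. The endpoint is admissible, and the induction continues.

Conversely, let $K^{\rm b}=0$. If $z_1=z_2=0$, then $\rho_0$ is stationary for all gains. If a reflection or nontrivial rotation preserves $\rho_0$, then by uniqueness it preserves $\rho(t)$. In either case the solution stays in a proper closed subset of $\mathcal D$, so tracking fails. ∎

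### D. Impossibility of tracking with one gain

With one gain and no background, the density moves along a single curve. A background can generate further directions, but it needs time to do so.

**Theorem 2.** *For any smooth kernels $K^{\rm b},K_1$ and any $\rho_0\in\mathcal D$, the family $K^{\rm b}+u(t)K_1$ does not track from $\rho_0$. It fails already for a piecewise linear path with a constant tolerance.*

*Proof.* If $K_1=0$, there is only one trajectory and the claim is clear. Otherwise, let $\Theta_s$ be the flow of $K_1$. Write $\operatorname{dist}$ for the 1-Wasserstein distance, which is bounded by a constant times the $L^2$ distance.

For a solution and a time $t_0$, set $\alpha(t)=\int_{t_0}^tu$. As long as $|\alpha|\le1$,

$$\operatorname{dist}\big(\rho(t),\Theta_{\alpha(t)}\rho(t_0)\big)\le e^{4\|K_1'\|_\infty}\|K^{\rm b}\|_\infty(t-t_0).\tag{13}$$

To see this, restart (3) at $t_0$. For $|\alpha|\le1$, the lifted flow $\hat\Theta_\alpha$ is Lipschitz in the supremum norm with constant $L=e^{2\|K_1'\|_\infty}$. In the derivative of $\hat\Theta_{-\alpha(t)}(\varphi_t)$, the terms containing $u$ cancel. What remains has supremum norm at most $L\|K^{\rm b}\|_\infty$. Integrating and applying $\hat\Theta_{\alpha(t)}$ gives (13).

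Since $K_1\neq0$, some density $\sigma=(1+\cos kx)/(2\pi)$ is not stationary under $\Theta$. Choose $s_0\in(0,1]$ and $r>0$ with $\operatorname{dist}(\Theta_{\pm s_0}\sigma,\sigma)\ge2r$. The arc $\Lambda=\{\Theta_s\sigma:|s|\le s_0\}$ is compact in $L^2$, whereas no ball of $\mathcal D$ is relatively compact. We can therefore choose $\sigma'\in\mathcal D\setminus\Lambda$ with $\operatorname{dist}(\sigma',\sigma)<r$.

Let $\gamma_l$ run linearly from $\rho_0$ to $\sigma$ on $[0,1]$, then linearly to $\sigma'$ on $[1,1+1/l]$, and then stay constant. Suppose that, for every $l$, a solution $\rho_l$ tracks $\gamma_l$ within $1/l$. Apply (13) with $t_0=1$, noting that $\rho_l(1)\to\sigma$.

If $|\alpha|$ reaches $s_0$ during $[1,1+1/l]$, then at the first such time $\rho_l$ is within $o(1)$ of $\Theta_{s_0}\sigma$ or $\Theta_{-s_0}\sigma$. Both points are at distance at least $r$ from the segment being tracked. If $|\alpha|$ does not reach $s_0$, then $\rho_l(1+1/l)$ is within $o(1)$ of $\Lambda$, which has positive distance from $\sigma'$. Both cases are impossible for large $l$. ∎

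## IV. Results

We now apply the analysis to the problems considered in [1].

### A. Convergence to a desired density

**Corollary 1.** *Let $\rho_0\in\mathcal D$ be admissible, let $\rho^{\rm d}\in\mathcal D$, and let $K^{\rm b}$ be smooth. For every $T>0$ and every positive continuous function $\varepsilon$, some gains in (6) give $\|\rho(t)-\rho^{\rm d}\|<\varepsilon(t)$ for all $t\ge T$. If $K^{\rm b}=0$, convergence to $\rho^{\rm d}$, without a prescribed rate, is possible under any positive bound on the gains.*

*Proof.* Apply Theorem 1 to a path that reaches $\rho^{\rm d}$ at time $T$ and stays there. For the last assertion, take $\varepsilon(t)\to0$, and slow down each interval of constant gains until the bound is met. ∎

The target need not be close to $\rho_0$, smooth, or an equilibrium of the background. It may be symmetric, as is the von Mises target of [1].

Some condition on $\rho_0$ is unavoidable for any family of kernels. The uniform density generates a spatially constant velocity and stays uniform. In particular, the simulation in [1] that leaves the uniform density cannot represent an exact solution of (2).

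### B. Finite agent populations

Odd kernels preserve the order of the agents and the sum of their lifted angles. For $c\in\mathbb R$, the natural state space of (1) is therefore the convex set

$$\Omega=\Big\{x\in\mathbb R^n:\ x_1<\dots<x_n<x_1+2\pi,\ \ \sum_ix_i=c\Big\}.$$

**Theorem 3.** *Let $K^{\rm b}=0$ and $n>2M_0$, where $M_0$ is the absolute constant of Lemma 5. Outside a closed subset of $\Omega$ of codimension at least two, any configuration can be steered exactly to any other by (6), in any prescribed positive time.*

*Proof.* Associate to $x\in\Omega$ its empirical measure $\mu$. The map $x\mapsto(z_1,\dots,z_{M_0})(\mu)$ is a submersion. Otherwise, there would be a nonconstant $\phi\in\mathcal T_{M_0}$ for which all the numbers $\phi'(x_i)$ are equal. This is impossible at more than $2M_0$ distinct points. The preimage of $\Sigma$ thus has codimension at least two, and its complement $\Omega'$ is connected.

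The bracket (9), evaluated at the agents, is the ordinary bracket of the vector fields in (1). Where $f\ne0$, Lemma 3 and trigonometric interpolation show that these brackets span the tangent space of $\Omega$. By the Chow–Rashevskii theorem [12], the orbit of such a point under the two flows is open.

By Lemma 5, every point of $\Omega'$ lies in an open orbit. Since orbits partition $\Omega$ and $\Omega'$ is connected, $\Omega'$ lies in one orbit. Rescaling the gains adjusts the transfer time. ∎

### C. Controllability of the linearized model

Let $\rho^{\rm d}=\sum_{|k|\le N}\hat\rho_ke^{ikx}$ be a nonuniform probability density, and set

$$S=\{k\ge1:\hat\rho_k\ne0\},\qquad\mathcal K=\{k:1\le|k|\le N,\ |k|\notin S\}.$$

The *equilibrium kernels* of [1] are the real kernels $\sum_{k\in\mathcal K}\hat K_ke^{ikx}$. The truncated linearization has matrices

$$\mathbf A_{mk}=-2\pi i\,m\,\hat\rho_{m-k}\hat K_k,\qquad\mathbf B_{mk}=-2\pi i\,m\,\hat\rho_{m-k}\hat\rho_k.$$

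The indices satisfy $1\le|m|,|k|\le N$, and $\mathbf B$ has the additional column $k=0$. As observed in [1], the matrix $\mathbf T=(\hat\rho_{m-k})_{|m|,|k|\le N}$ is positive definite, being a Gram matrix for the weight $\rho^{\rm d}/(2\pi)$.

We use the Hautus test [13]. A pair $(\mathbf A,\mathbf B)$ is uncontrollable exactly when some nonzero row vector $\eta$ satisfies $\eta\mathbf A=\lambda\eta$ and $\eta\mathbf B=0$. It is not stabilizable if this happens with $\operatorname{Re}\lambda\ge0$.

**Theorem 4.** *For every $\rho^{\rm d}$ as above, the following statements hold.*

1. *If $\gcd S=1$, then $(\mathbf A,\mathbf B)$ is controllable for Lebesgue-almost every equilibrium kernel. If $\gcd S>1$, it is controllable for none.*
2. *If $S=\{1,\dots,M\}$, it is controllable whenever $\hat K_k\ne0$ for all $k\in\mathcal K$.*
3. *For every equilibrium kernel, any input matrix that forms a stabilizable pair with $\mathbf A$ has at least $2|S|$ columns.*

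*Proof.* If $\gcd S>1$, the modes divisible by $\gcd S$ span a proper $\mathbf A$-invariant subspace containing the range of $\mathbf B$. The pair is then uncontrollable.

Now suppose that $\hat K_k\ne0$ for all $k\in\mathcal K$ and that the Hautus test fails at $(\eta,\lambda)$. Put $\xi_m=m\eta_m$ and $\xi_0=0$. Then $(\xi\mathbf T)_k=0$ for $k\notin\mathcal K$, and

$$-2\pi i\,k\,\hat K_k\,(\xi\mathbf T)_k=\lambda\xi_k\qquad(|k|\le N).\tag{14}$$

If $\lambda=0$, then $\xi\mathbf T=0$, which is impossible. Hence $\xi$ and $\xi\mathbf T$ have the same nonempty support $\Pi\subset\mathcal K$.

For statement 1, join two indices in $\{-N,\dots,N\}$ when their distance belongs to $S$. If $\gcd S=1$, this graph is connected. Indeed, write $-k$ as a sum of steps in $\pm S$. Starting at $k$, use a remaining negative step when the position is positive, and a remaining positive step when it is negative. This walk reaches zero without leaving $[-N,N]$.

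Since $0\notin\Pi$, some $k\notin\Pi$ is adjacent to $\Pi$. The equation $(\xi\mathbf T)_k=0$ confines $\xi$ to a hyperplane of $\mathbb C^\Pi$. Thus $\lambda$ and the projective class of $\xi$ range over a variety of dimension at most $|\Pi|-1$.

By (14), the coefficients $(\hat K_k)_{k\in\Pi}$ are rational functions of these parameters. They therefore satisfy a nontrivial polynomial equation depending only on $\Pi$ and $\rho^{\rm d}$. A nonzero complex polynomial vanishes only on a null subset of the real form $\hat K_{-k}=\overline{\hat K_k}$. There are finitely many sets $\Pi$, so statement 1 follows.

For statement 2, choose $m\in\Pi$ of least modulus, so that $|m|>M$. If $m>0$, then $m-M\notin\Pi$, but $(\xi\mathbf T)_{m-M}=\xi_m\hat\rho_M\ne0$. This is a contradiction, and the case $m<0$ is symmetric.

Finally, $\mathbf A$ has $2|S|$ zero columns. Its left nullspace has at least that dimension, and the Hautus test at $\lambda=0$ gives statement 3. ∎

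Statement 2 with $M=N-1$ removes the skew Schur hypothesis from the controllability theorem of [1].

Statement 1 gives the exact counterpart of the numerical study in [1], where $N=10$. The number of $j$-element sets $S$ with $\gcd S=1$ follows by inclusion–exclusion.

| Kernel modes | $j$ | Assignments controllable for almost every kernel |
|---|---|---|
| 50% | 5 | 251 of 252 |
| 60% | 4 | 205 of 210 |
| 70% | 3 | 109 of 120 |
| 80% | 2 | 31 of 45 |
| 90% | 1 | 1 of 10 |

Positivity of $\rho^{\rm d}$ was used only to invert $\mathbf T$, so these counts also hold for almost every choice of its nonzero coefficients. The nearly complete loss of controllability reported above 60% is therefore not a property of the exact rank. Ill-conditioning is a possible explanation, which we have not tested.

Statement 3 shows why linearization cannot reveal Theorem 1. The von Mises example of [1] has $|S|=15$, so its linearized model needs at least 30 inputs. From admissible initial data, the nonlinear equation converges to the same target with two.

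## V. Conclusion

Tracking arbitrary density paths on a ring by tuning smooth interactions requires exactly two scalar gains. The reciprocal kernels $\sin x$ and $\sin 2x$ attain this minimum from every admissible initial density, and admissibility is necessary in the absence of a background. The number of gains is independent of the target and the accuracy, because the nonlinear dynamics generates the higher modes.

The results have two main limitations. First, the gains are open loop and may be large and rapidly switching. We have not bounded their cost or computed the population threshold $2M_0$, and our construction does not replace the feedback design of [1]. Second, the lower bound concerns tracking. It leaves open whether one gain, helped by a suitable background, can approach every final density when the intermediate path is unrestricted.
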